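# Learning the Kernel with Sublinearly Many Basic Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Micchelli and Pontil (2005) proved that a kernel learned by regularization from $m$ examples can be taken to be a convex combination of at most $m+2$ basic kernels. For their principal example, the class of all radial kernels, we determine up to absolute constants the worst-case loss incurred by using fewer. For every data set in any dimension, every nonnegative loss and every regularization parameter, a mixture of $n$ Gaussians attains the optimal value up to the factor $1+Cm/n^2$. A matching lower bound holds for the square loss on the real line. Hence the number of Gaussians needed for relative accuracy $\varepsilon$ is of exact order $\min\{m,\sqrt{m/\varepsilon}\}$. If one mixture must replace a given radial kernel for all outputs and losses at once, the sharp factor is $(1+C\sqrt m/n)^2$. We also give a sublinear bound for every bounded family of finite pseudo-dimension, augmented by the delta kernel.

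## 1. Introduction

Let $\mathbf x=\{x_j:j\in\mathbb N_m\}$ be a set of distinct inputs, where $\mathbb N_m=\{1,\dots,m\}$, and let $\mathcal H_K$ be the reproducing kernel Hilbert space of a kernel $K$. Regularization selects a function by solving
$$Q_\mu(K):=\inf\{Q(I_{\mathbf x}(f))+\mu\|f\|_K^2:f\in\mathcal H_K\}.$$
Here $I_{\mathbf x}(f)=(f(x_j):j\in\mathbb N_m)$, the parameter $\mu$ is positive, and the loss $Q:\mathbb R^m\to\mathbb R_+$ measures the fit to the outputs. To learn the kernel as well, one prescribes a set $\mathcal K$ of kernels and considers
$$Q_\mu(\mathcal K):=\inf\{Q_\mu(K):K\in\mathcal K\}.$$

Micchelli and Pontil (2005) studied this problem when $\mathcal K$ is the closed convex hull of a compact set of *basic kernels*. They showed that some optimal kernel involves at most $m+2$ basic kernels, and at most $m+1$ for the square loss. Argyriou, Micchelli and Pontil (2005) obtained $m+1$ for other losses, and standard extreme point arguments give $m$. The main application is to radial kernels, where the basic kernels are the Gaussians of all widths.

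These bounds come from counting dimensions, and they allow one Gaussian for each example. We show that about $\sqrt m$ Gaussians do almost as well. If $\mathcal R$ is the class of radial kernels and $\mathcal R_n$ consists of the mixtures of at most $n$ Gaussians, then
$$Q_\mu(\mathcal R_n)\le\Big(1+\frac{Cm}{n^2}\Big)Q_\mu(\mathcal R)\tag{1}$$
with an absolute constant $C$. Nothing is assumed about the dimension or spacing of the inputs, or about $\mu$. The loss need not be convex or continuous. The order $m/n^2$ cannot be improved for any $n\le m/8$. In particular, exact optimality can require a linear number of Gaussians, so some tolerance is unavoidable in a sublinear bound.

Section 2 treats general basic kernels. Section 3 proves (1), a version which is uniform in the loss, and the matching lower bounds. Section 4 discusses earlier work and extensions. The geometric estimate behind (1) is proved in the appendix.

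## 2. Sparse Convex Combinations of Kernels

The inputs are fixed, and we use the same letter for a kernel and its $m\times m$ matrix on $\mathbf x$. The delta kernel $\Delta$, which is one on the diagonal and zero elsewhere, has matrix $I$. We write $A\preceq B$ if $B-A$ is positive semi-definite. The letter $C$ denotes absolute constants whose value may change from line to line.

For $A\succeq0$ and $v\in\mathbb R^m$, set
$$\rho(A,v):=\sup\{2(a,v)-(a,Aa):a\in\mathbb R^m\}.\tag{2}$$
This equals $(c,Ac)$ if $v=Ac$, and is infinite if $v$ is not in the range of $A$. Thus $\rho(K,v)$ is the least squared norm of an interpolant of $v$ in $\mathcal H_K$, and
$$Q_\mu(K)=\inf\{Q(v)+\mu\rho(K,v):v\in\mathbb R^m\}.\tag{3}$$
For the square loss $Q(v)=\|y-v\|^2$ we write $S_\mu$ in place of $Q_\mu$. In this case $S_\mu(K)=\mu\rho(K+\mu I,y)$ (Micchelli and Pontil, 2005, Lemma 14).

By (2), $\rho$ is non-increasing in $A$, subadditive in the pair $(A,v)$, and satisfies $\rho(tA,v)=\rho(A,v)/t$. The following consequence is a form of Lemma 8 of the same paper.

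**Lemma 1** *Let $v=\sum_i v_i$ be a finite sum, and suppose that $a_i:=\rho(K_i,v_i)^{1/2}$ is finite for each $i$. Then some convex combination $K$ of the $K_i$ satisfies $\rho(K,v)^{1/2}\le\sum_ia_i$.*

PROOF. Terms with $a_i=0$ have $v_i=0$ and can be dropped. Subadditivity gives $\rho(\sum_i a_iK_i,v)\le\sum_i a_i$. Now divide the kernel by $\sum_i a_i$. □

Let $\mathcal G$ be a set of basic kernels, $\mathcal K$ its convex hull, and $\mathcal K_n$ the set of convex combinations of at most $n$ of its members. When $\mathcal G$ is compact, closing $\mathcal K$ adds no new matrices. We first record the best exact bound. It is known in substance (Elfving, 1952; Boyer et al., 2019).

**Proposition 2** *For every $Q$ and $\mu$ we have $Q_\mu(\mathcal K_m)=Q_\mu(\mathcal K)$.*

PROOF. Let $K=\sum_ip_iG_i\in\mathcal K$, $v=Kc$ and $a_i=(c,G_ic)^{1/2}$. Minimize $\sum_i w_ia_i$ subject to $w\ge0$ and $\sum_i w_iG_ic=v$. This linear program has a solution with at most $m$ nonzero entries, and its value is at most $\sum_i p_ia_i\le\rho(K,v)^{1/2}$. Apply Lemma 1 and (3). □

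For arbitrary $\mathcal G$, fewer kernels give no approximation at all. Take $G_i=e_ie_i^\top+\eta I$ for $i\in\mathbb N_m$, and $v=(1,\dots,1)$. The average of these kernels has $\rho\le m^2$, whereas every member of $\mathcal K_{m-1}$ has $\rho\ge1/\eta$. An improvement must therefore use some structure of $\mathcal G$. A covering condition suffices, by Maurey's sampling argument (Pisier, 1981).

**Theorem 3** *Suppose that $\Delta\in\mathcal G$ and that every matrix in $\mathcal G$ is within $\lambda>0$, in operator norm, of one of $M$ fixed members of $\mathcal G$. Then, for all $Q$, $\mu$ and $n$,*
$$Q_\mu(\mathcal K_{n+M+1})\le\Big(1+\sqrt{(M+\lambda)/n}\Big)^2Q_\mu(\mathcal K).$$

PROOF. Let $H$ be the sum of $\lambda\Delta$ and the $M$ fixed kernels. Then $G\preceq H$ for every $G\in\mathcal G$, and $H/(M+\lambda)\in\mathcal K_{M+1}$.

Let $K=\sum_i p_iG_i$ and $v=Kc$, normalized so that $\rho(K,v)=1$. Draw $i_1,\dots,i_n$ independently from $p$ and put $v_l=G_{i_l}c/n$. Then
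$$\mathbb E\sum_l\rho(G_{i_l},v_l)^{1/2}\le1,\qquad \mathbb E\,\rho\Big(H,v-\sum_lv_l\Big)\le\frac1n\sum_ip_i\rho(H,G_ic)\le\frac1n.$$
Apply Lemma 1 to the vectors $v_l$ and the remainder, using the kernel $H/(M+\lambda)$ for the latter. The resulting bound has expectation at most $1+\sqrt{(M+\lambda)/n}$. Equation (3) completes the proof. □

**Corollary 4** *Let $\mathcal G$ consist of $\Delta$ and a family of kernels with values in $[-1,1]$ which has pseudo-dimension at most $D\ge1$ as a class of functions of pairs. If $0<\varepsilon\le1$ and $n\ge C\varepsilon^{-2}m^{2D/(2D+1)}$, then $Q_\mu(\mathcal K_n)\le(1+\varepsilon)Q_\mu(\mathcal K)$.*

PROOF. By Haussler (1995), for $0<\eta\le1$ such a family contains an $\eta$-net of size at most $e(D+1)(4e/\eta)^D$ in the $L_1$ norm of any probability measure. Use the uniform measure on the $m^2$ pairs of inputs and $\eta=\lambda^2/(2m^2)$. This gives a $\lambda$-net in the Frobenius norm, hence in operator norm. If $\lambda\ge m$, one kernel already forms such a net in operator norm. The choice $\lambda=8m^{2D/(2D+1)}$ yields $M\le C\lambda$, and Theorem 3 applies. □

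For example, Gaussians on $\mathbb R^d$ with arbitrary covariance and unit diagonal have $D\le d(d+1)/2$ (Srebro and Ben-David, 2006). For isotropic Gaussians $D=1$, and the corollary gives $C\varepsilon^{-2}m^{2/3}$ kernels. Obtaining the correct powers of $m$ and $\varepsilon$ requires a different method.

## 3. Radial Kernels

Let the inputs lie in $\mathbb R^d$ and put $N(\omega)(x,t)=e^{-\omega\|x-t\|^2}$. Following Micchelli and Pontil (2005, Section 3), we count the limits $N(0)=1$ and $N(\infty)=\Delta$ as Gaussians. For a finite measure $p$ on $[0,\infty]$, write $K_p=\int N(\omega)\,dp(\omega)$.

Let $\mathcal R$ be the set of kernels $K_p$ with $p$ a probability measure, and let $\mathcal R_n$ be the subset where $p$ consists of at most $n$ atoms. By Schoenberg (1938a), $\mathcal R$ contains every continuous normalized radial kernel which is positive semi-definite in all dimensions. Our main result is the following.

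**Theorem 5** *There is an absolute constant $C$ such that the following hold for all $m,n,d\ge1$, all sets of $m$ inputs in $\mathbb R^d$ and all $K\in\mathcal R$.*

*(a) For every $v\in\mathbb R^m$ there is $\tilde K\in\mathcal R_n$ with $\rho(\tilde K,v)\le(1+Cm/n^2)\rho(K,v)$. Consequently, (1) holds for every $Q:\mathbb R^m\to\mathbb R_+$ and every $\mu>0$.*

*(b) There is $\tilde K\in\mathcal R_n$ with $K\preceq(1+C\sqrt m/n)^2\tilde K$ on the inputs. This one kernel satisfies $Q_\mu(\tilde K)\le(1+C\sqrt m/n)^2Q_\mu(K)$ for all $Q$ and $\mu$.*

Thus the sparse mixture reproduces the fitted values exactly, and only the norm of the function may increase. Both rates are optimal.

**Theorem 6** *Let $m\ge8n$. There are $m$ inputs in $\mathbb R$ and a kernel $K\in\mathcal R$ with the following properties.*

*(a) For every $\mu\in(0,1]$ there are outputs $y$ for which $S_\mu(\mathcal R_n)\ge\big(1+\frac{m}{1000n^2}\big)S_\mu(K)>0$.*

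*(b) If $\tilde K\in\mathcal R_n$ and $K\preceq t\tilde K$ on the inputs, then $t\ge\big(1+\frac{\sqrt m}{120n}\big)^2$.*

Together with Proposition 2, these theorems determine the required number of Gaussians.

**Corollary 7** *For $0<\varepsilon\le1$, the least $n$ such that $Q_\mu(\mathcal R_n)\le(1+\varepsilon)Q_\mu(\mathcal R)$ for all sets of $m$ inputs in $\mathbb R^d$, all $Q$ and all $\mu$ is $\Theta(\min\{m,\sqrt{m/\varepsilon}\})$. The implied constants are absolute.*

We prepare for the proof of Theorem 5 by dividing the widths into scales. For $s\in\mathbb Z$ and $c\in\mathbb R^m$, define
$$\Omega_s:=[4^{-s-1},4^{-s}],\qquad\phi_c(\omega):=(c,N(\omega)c),\qquad\phi_{c,s}:=\min_{\omega\in\Omega_s}\phi_c(\omega).$$
A signed measure $\nu$ on $\Omega_s$ has *order* $g\ge1$ if it annihilates all polynomials of degree less than $g$. Its total variation is denoted by $\|\nu\|$.

**Lemma 8** *If $\nu$ has order $g$ on $\Omega_s$, then $F(\xi):=\int e^{-4^s\omega\xi}d\nu(\omega)$ satisfies $F(0)=0$ and*
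$$|F(\xi)|,\ |F'(\xi)|,\ |F''(\xi)|\le4\|\nu\|(6/7)^ge^{-\xi/8},\qquad\xi\ge0.$$

PROOF. We have $F(\xi)=e^{-\xi}\sum_{l\ge g}\nu_l\xi^l/l!$, where $\nu_l=\int(1-4^s\omega)^ld\nu$. For $l\ge g$,
$$|\nu_l|\le\|\nu\|(3/4)^l\le\|\nu\|(6/7)^g(7/8)^l.$$
Hence the series and its derivatives are bounded by $\|\nu\|(6/7)^ge^{7\xi/8}$. The product rule gives the result. □

The next lemma contains all the geometry we need. It assigns to each scale a cost $t_s$, independent of $c$, and bounds the total cost over all scales. Its proof is in the appendix.

**Lemma 9** *For every $\lambda\ge1$ there are numbers $t_s\ge0$ and nonnegative quadratic forms $\gamma_s$, $s\in\mathbb Z$, with*
$$\sum_st_s\le Cm/\lambda,\qquad\sum_s\gamma_s(c)\le C\|c\|^2,$$
*such that, for every $c\in\mathbb R^m$ and every $\nu$ of order $g$ on $\Omega_s$,*
$$\Big|\int\phi_c\,d\nu\Big|\le C\|\nu\|(6/7)^g\,4^{t_s}\big(t_s\phi_{c,s}+\lambda\gamma_s(c)\big).$$

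We use it to discretize a mixing measure.

**Proposition 10** *Let $p$ be a probability measure on $[0,\infty]$, and let $1\le\kappa\le m$, $0<\delta\le1$ and $c_0\in\mathbb R^m$. There is a probability measure $q$, consisting of at most $C\kappa/\delta$ atoms in the support of $p$, such that $(c_0,K_qc_0)=(c_0,K_pc_0)$ and*
$$\pm(K_q-K_p)\preceq\delta\big(K_p+m\kappa^{-2}I\big).$$

PROOF. After rescaling $\delta$, it suffices to treat $\delta$ below an absolute constant and to obtain $C\delta$ on the right. Apply Lemma 9 with $\lambda=m/\kappa$. Let $p_s$ be the mass of $(4^{-s-1},4^{-s}]$, and set $L_s=t_s+\kappa p_s$. Then $\sum_sL_s\le C\kappa$.

We keep any atoms at $0$ and $\infty$, and replace the rest of $p$ piece by piece using Theorem 15 of the appendix. Every replacement preserves the mass and the integral of $\phi_{c_0}$.

Suppose first that $L_s>\delta$. On this scale we also preserve the moments of degree less than $g=\lceil20L_s/\delta\rceil$. Since $(6/7)^g4^{t_s}\le e^{-L_s/\delta}\le\delta/L_s$, the integral of any $\phi_c$ changes by at most
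$$Cp_s\frac{\delta}{L_s}\big(t_s\phi_{c,s}+\lambda\gamma_s(c)\big)\le C\delta\Big(p_s\phi_{c,s}+\frac\lambda\kappa\gamma_s(c)\Big).\tag{4}$$
These scales use at most $C\kappa/\delta$ atoms altogether.

Divide the remaining scales greedily into at most $C\kappa/\delta$ runs of consecutive integers, possibly infinite, on each of which $\sum L_s\le2\delta$. Let $J$ be the union of the half-open intervals of one run, and $\gamma_J$ the sum of its forms $\gamma_s$. Apply Lemma 9 to differences of two point masses and sum over the run. This gives
$$\sup_J\phi_c-\inf_J\phi_c\le C\delta\sup_J\phi_c+C\lambda\gamma_J(c).$$
As $\delta$ is small, the supremum on the right can be replaced by the infimum after increasing $C$. Also $p(J)\le2\delta/\kappa$. Replacing $p$ on $J$ by at most two atoms therefore changes the integral of $\phi_c$ by at most
$$C\delta\Big(\int_J\phi_c\,dp+\frac\lambda\kappa\gamma_J(c)\Big).\tag{5}$$
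The sum of all the errors (4) and (5) is at most $C\delta((c,K_pc)+m\kappa^{-2}\|c\|^2)$. □

Compensating for the identity matrix in this bound costs weight $\delta$ on $\Delta$ when $\kappa=\sqrt m$. Part (a) of Theorem 5 allows only $\delta^2$. We therefore let the narrower Gaussians in the mixture take over the role of the identity.

**Lemma 11** *Let $p=p^-+p^+$, where $p^-$ and $p^+$ have mass $1/2$ and are supported in $[0,b]$ and $[b,\infty]$ respectively. Let $\delta,\eta\in(0,1]$ and $c_0\in\mathbb R^m$. There is a measure $q$ of mass $1/2$, consisting of at most $C(\sqrt m/\delta+\log^2(2m/\eta))$ atoms in the support of $p^-$, such that $E=K_q-K_{p^-}$ satisfies*
$$(c_0,Ec_0)=0,\qquad\pm E\preceq\delta K_p+\eta I.$$

PROOF. The case $b=0$ is trivial. If $b=\infty$, then $K_{p^+}=I/2$ and Proposition 10 applies to $2p^-$ with $\kappa=\sqrt m$. Assume that $0<b<\infty$, and put $T=2m/\eta$.

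Join $i$ and $j$ by an edge when $b\|x_i-x_j\|^2\le T$. Let $\Pi$ be the orthogonal projection onto the vectors which are constant on each connected component. For $\omega\ge b$, the entries of $N(\omega)$ between different components are at most $1/T$. On a component of size $k$, the matrix $N(\omega)$ is the entrywise square of $N(\omega/2)$. By Theorem 16 it dominates the matrix with all entries $1/k$. Hence $N(\omega)\succeq\Pi-\eta I$, and
$$\Pi\preceq2K_{p^+}+\eta I.\tag{6}$$

Each component has squared diameter at most $m^2T/b\le T^3/b$, and the function $u\mapsto e^{-\omega u^2}$ is $\sqrt\omega$-Lipschitz. For $\omega\le b':=bT^{-5}$, averaging over components therefore changes each entry of $N(\omega)$ by at most $2/T$. Thus
$$\|N(\omega)-\Pi N(\omega)\Pi\|\le\eta,\qquad\omega\le b'.\tag{7}$$

Let $p'$ be the restriction of $p^-$ to $[0,b']$. Proposition 10, with $\kappa=\sqrt m$ and after normalization, discretizes $p'$ with an error $E'$ such that $(c_0,E'c_0)=0$ and $\pm E'\preceq\delta(K_{p'}+I)$. Multiply on both sides by $\Pi$ and use (6) and (7) to obtain
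$$\pm E'\preceq\delta(\Pi K_{p'}\Pi+\Pi)+\eta I\preceq2\delta K_p+3\eta I.$$

The interval $(b',b]$ meets at most $C\log T$ scales. On each, use Theorem 15 to preserve $C\log T$ moments and the integral of $\phi_{c_0}$. By Lemma 8, the combined error has entries at most $1/T$, and so has norm at most $\eta$. Replacing $\delta$ by $\delta/2$ and $\eta$ by $\eta/4$ finishes the proof. □

The equality involving $c_0$ makes the cost of an error quadratic in its size.

**Lemma 12** *Let $A$ be positive definite, $0\preceq P\preceq A$ and $c=A^{-1}v$. Suppose that $E$ is symmetric, $(c,Ec)=0$ and $\pm E\preceq\delta P$, where $0<\delta\le1/2$. Then*
$$\rho\big(A+E+4\delta^2(P+E),v\big)\le\rho(A,v).$$

PROOF. Write $a=c+h$ and $|a|_P=(a,Pa)^{1/2}$. We have
$$2(a,v)-(a,Aa)=\rho(A,v)-(h,Ah),\qquad(a,Ea)=2(h,Ea)-(h,Eh).$$
Since $P+E\succeq P/2$,
$$(h,Ah)+(a,Ea)+4\delta^2(a,(P+E)a)\ge\tfrac12|h|_P^2-2\delta|h|_P|a|_P+2\delta^2|a|_P^2\ge0.$$
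Take the supremum over $a$ in (2). □

We now discretize the lower half of the measure repeatedly, relaxing the accuracy as the remaining mass decreases.

**Proposition 13** *Let $p$ be a probability measure on $[0,\infty]$, and let $v\in\mathbb R^m$, $\tau\ge0$ and $\delta,\eta\in(0,1/2]$. There is a measure $q$ of mass at most $1+C\delta^2$, consisting of at most*
$$C\Big(\frac{\sqrt m}\delta+\log\frac1\delta\,\log^2\frac m{\delta\eta}\Big)$$
*atoms in the support of $p$, such that $\rho(K_q+(\tau+\eta)I,v)\le\rho(K_p+\tau I,v)$.*

PROOF. Let $\omega^*$ be the largest point of the support of $p$. Obtain $p_0$ from $p$ by adding mass $\delta^2$ at $\omega^*$, and put $q_0=0$ and $\eta_0=\eta/2$. We construct matrices
$$A_l=K_{q_l}+K_{p_l}+(\tau+\eta_l)I$$
such that $q_l$ is finitely supported and $\rho(A_l,v)$ does not increase. We stop when $p_l$ is concentrated at $\omega^*$.

At step $l$, let $M_l$ be the mass of $p_l$. Split $p_l$ at a median into lower and upper halves $p_l^-$ and $p_l^+$, dividing an atom if necessary. The measure $p_{l+1}$ will be $p_l^+$ multiplied by a factor at least one. If the median is $\omega^*$, this is the last step. Otherwise $p_l^+$ inherits the whole atom at $\omega^*$. Hence $M_l\ge\delta^2$ at every step performed. Set
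$$\delta_l:=\tfrac14\delta M_l^{-1/4}\le\tfrac14.$$
The masses will decrease, so $M_l\le2$ and $\delta_l\ge\delta/5$.

Apply Lemma 11 to $p_l/M_l$, with parameters $\delta_l$ and $\delta\eta/20$ and with $c_0=A_l^{-1}v$. After multiplying by $M_l$, we obtain a measure $q_l'$ of mass $M_l/2$ such that $E=K_{q_l'}-K_{p_l^-}$ satisfies
$$(c_0,Ec_0)=0,\qquad\pm E\preceq\delta_lP,\qquad P:=K_{p_l}+\eta_0I\preceq A_l.$$
Define
$$q_{l+1}=q_l+(1+4\delta_l^2)q_l',\qquad p_{l+1}=(1+4\delta_l^2)p_l^+,\qquad\eta_{l+1}=\eta_l+4\delta_l^2\eta_0.$$
Then $A_{l+1}=A_l+E+4\delta_l^2(P+E)$, so Lemma 12 gives $\rho(A_{l+1},v)\le\rho(A_l,v)$.

Since $M_{l+1}\le\frac58M_l$, there are at most $C\log(1/\delta)$ steps. Summing geometric series over these steps gives
$$\sum_l4\delta_l^2M_l\le C\delta^2,\qquad\sum_l\frac1{\delta_l}\le\frac C\delta,\qquad\sum_l4\delta_l^2\le\frac{\delta}{4(1-\sqrt{5/8})}\le1.$$
The first sum bounds the mass added during the steps, and the second controls the number of atoms. The third shows that $\eta_l\le\eta$ throughout. Take $q$ to be the final $q_l+p_l$. □

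PROOF OF THEOREM 5. Let $K=K_p$, and let $C_1$ be a sufficiently large absolute constant. The assertions about $Q_\mu$ follow from the others by (3), because $Q\ge0$.

Suppose that $n\ge C_1\sqrt m$, and put $\delta=C_1\sqrt m/(2n)\le1/2$. For (a), apply Proposition 13 with $\tau=0$ and $\eta=\delta^2$. Since $\log(1/\delta)\log^2(m/\delta^3)\le C\sqrt m/\delta$, the kernel $K_q+\delta^2\Delta$ involves at most $n$ Gaussians. Its total weight is at most $1+C\delta^2$, and normalizing it multiplies $\rho$ by this weight.

For (b), Proposition 10 with $\kappa=\sqrt m$ gives
$$K\preceq\frac{1+\delta}{1-\delta}\,\tilde K,\qquad\tilde K:=\frac{K_q+\delta\Delta}{1+\delta}\in\mathcal R_n.$$

If $C_1\le n<C_1\sqrt m$, use Proposition 10 with $\delta=1/2$ and $\kappa=n/C_1$. It gives $K\preceq2K_q+m\kappa^{-2}I$. The right side involves at most $n$ Gaussians and has total weight at most $3C_1^2m/n^2$, which proves both parts. Finally, if $n<C_1$, both parts follow from $K\preceq mI$. □

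For the square loss, the widths may be restricted arbitrarily and $\Delta$ is not needed. This covers the intervals $[a,b]$ in Corollary 21 of Micchelli and Pontil (2005).

**Corollary 14** *Let $\mathcal G=\{N(\omega):\omega\in\Omega\}$ for a nonempty set $\Omega\subseteq[0,\infty]$, and let $0<\varepsilon\le1$. Then $S_\mu(\mathcal K_n)\le(1+\varepsilon)S_\mu(\mathcal K)$ whenever*
$$n\ge C\big(\sqrt{m/\varepsilon}+\log(2/\varepsilon)\log^2(2+1/\mu)\big).$$

PROOF. Given $K_p\in\mathcal K$, apply Proposition 13 with $v=y$, $\tau=\mu$, $\eta=\delta^2\min\{\mu,1\}$ and $\delta$ a small multiple of $\sqrt\varepsilon$. If $\tilde K$ is the normalization of $K_q$, then $K_q+(\mu+\eta)I\preceq(1+\varepsilon)(\tilde K+\mu I)$. Hence $S_\mu(\tilde K)\le(1+\varepsilon)S_\mu(K_p)$. □

It remains to prove the lower bounds. They reduce to approximating a linear sequence by a step sequence.

PROOF OF THEOREM 6. Take $x_i=L^i$ for $i\in\mathbb N_m$, and $K=\frac1m\sum_{j\in\mathbb N_m}N(L^{-2j-1})$. Below, $o(1)$ refers to $L\to\infty$ with $m$ fixed, uniformly in $\tilde K\in\mathcal R_n$ and $\mu\le1$.

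Let $J_j$ be the matrix whose $(i,i')$ entry is one if $i=i'$ or $\max\{i,i'\}\le j$, and zero otherwise. For $i'<i$ we have $x_i-x_{i'}=L^i(1+O(1/L))$. Consequently $K=\bar J+o(1)$, where $\bar J=\frac1m\sum_jJ_j$. The first column of $\bar J$ is the vector $u$ with $u_i=(m-i+1)/m$.

Given $\omega$, choose $j\in\{2,\dots,m\}$ with $L^{-2j-1}\le\omega\le L^{-2j+1}$, taking $j=2$ or $j=m$ if $\omega$ is above or below all these ranges. Comparing entries shows that, uniformly in $\omega$,
$$N(\omega)=\theta J_j+(1-\theta)J_{j-1}+o(1),\qquad\theta=e^{-\omega L^{2j}}.$$
Thus any $\tilde K\in\mathcal R_n$ equals $\tilde J+o(1)$, where $\tilde J$ is a convex combination of at most $2n$ of the $J_j$. Let $\tilde u$ be the first column of $\tilde J$.

Cut $\{2,\dots,m\}$ after each index $j$ used in $\tilde J$. This gives at most $2n+1$ intervals. Put $h_1=0$, and on each interval let $h$ be $u$ minus its mean on that interval. Then
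$$(h,u)=\|h\|^2,\qquad(\tilde Jh)_i=(1-\tilde u_i)h_i.\tag{8}$$
An interval of length $l$ contributes $(l^3-l)/(12m^2)$ to $\|h\|^2$. By convexity and $m\ge8n$,
$$\|h\|^2\ge\frac{m-1}{12m^2}\Big(\Big(\frac{m-1}{2n+1}\Big)^2-1\Big)\ge\frac m{220n^2}.\tag{9}$$

For (a), take $y=(K+\mu I)e_1$, so that $S_\mu(K)=\mu(1+\mu)$. Use $a=e_1+h/(1+\mu)$ in (2). By (8),
$$\rho(\tilde K+\mu I,y)\ge1+\mu+\frac{\|h\|^2}{1+\mu}-o(1).$$
Hence $S_\mu(\tilde K)/S_\mu(K)\ge1+\|h\|^2/4-o(1)$, and (9) proves (a) for large $L$.

For (b), the diagonal entries show that $t\ge1$, and we may assume $t\le m$. Part (a) gives $t-1\ge m/(1000n^2)$. Testing $K\preceq t\tilde K$ on $e_1+e_i$ gives $u_i-\tilde u_i\le2(t-1)+o(1)$. Next let $\hat h=h/\|h\|$ and $a=e_1+\hat h$. Then
$$(a,\tilde Ja)=1+\sum_i(1-\tilde u_i)\hat h_i^2\le2,\qquad(a,\bar Ja)\ge1+2\|h\|+\sum_i(1-u_i)\hat h_i^2.$$
It follows that $2\|h\|-2(t-1)\le2(t-1)+o(1)$. By (9), $t-1\ge\sqrt m/(30n)$ for large $L$. Averaging the two lower bounds on $t-1$ proves (b). □

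## 4. Discussion

### 4.1 Related Works

The exact bounds of Micchelli and Pontil (2005) and Argyriou, Micchelli and Pontil (2005), and those which follow from general representer theorems (Boyer et al., 2019), are linear in $m$. Theorem 6 shows that this order is necessary even for Gaussians on the line. Theorem 5 improves on it as soon as $\varepsilon m$ is large.

Greedy selection gives errors of order $1/n$ for smooth losses (Shalev-Shwartz, Srebro and Zhang, 2010). Jin, Yang and Mahdavi (2013) develop this approach for multiple kernel learning, and obtain geometric rates under conditions on the dependence among the kernel matrices. In our normalization, the unconditional argument gives the factor $1+O(m/(\mu n))$ for the square loss. Bound (1) is smaller once $n$ exceeds a constant multiple of $\mu$. It also persists as $\mu\to0$ and applies to nonsmooth losses such as the hinge loss.

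Part (b) of Theorem 5 is related to spectral sparsification. Any sum of positive semi-definite $m\times m$ matrices can be approximated within $1\pm\varepsilon$ by $O(m/\varepsilon^2)$ reweighted terms (Batson, Spielman and Srivastava, 2012; de Carli Silva, Harvey and Sato, 2016). Basu et al. (2025) replace $m$ by a parameter of the family, at the cost of logarithmic factors. Those approximations are two-sided. Kernel learning needs only one side, together with control of the total weight. For Gaussians we obtain this with $O(\sqrt m/\varepsilon)$ terms.

Approximation of radial functions by sums of Gaussians through quadrature is classical (see, for example, Beylkin and Monzón, 2010; Koyama, 2023), and Lemma 8 is an estimate of this kind. The number of terms there grows logarithmically with the range of distances or widths. Such bounds are preferable when that range is moderate, but they do not give a sublinear bound in terms of $m$ alone. Lemma 9 removes the dependence on the range.

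The proof of that lemma borrows three devices. These are nested nets (see Har-Peled and Mendel, 2006), counting by random sampling (Clarkson and Shor, 1989), and the replacement of a cluster by its total coefficient, as in multipole methods (Greengard and Rokhlin, 1987).

### 4.2 Extensions

Our constants do not depend on $d$. Theorem 5 therefore holds on any input space for the kernels $e^{-\omega\psi(x,t)}$, where $\psi$ is symmetric, conditionally negative definite, and zero exactly on the diagonal. Indeed, on a finite set such a $\psi$ is a squared Euclidean distance (Schoenberg, 1938b). The Laplacian kernels $e^{-\omega\|x-t\|}$ and $e^{-\omega\|x-t\|_1}$ are examples.

The kernel in part (b) does not depend on the outputs. The same factor thus applies to sums of regularization functionals over any number of tasks with common inputs. It also applies to the average and worst-case criteria of Micchelli and Pontil (2005, Section 4.3).

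## 5. Conclusion

For radial kernels, the worst-case relative cost of using $n$ Gaussians is of order $m/n^2$ for every $n\le m/8$. At any fixed accuracy, the bound $m+2$ can therefore be replaced by $O(\sqrt m)$, and by nothing of smaller order.

These results concern the value of the regularization functional, and we have not studied running times or generalization error. For general losses our construction uses the limiting Gaussian $\Delta$, which Corollary 14 avoids for the square loss. We do not know the best exponent in Corollary 4.

## Appendix A

We use two published results. The first is due to Richter (1957), and the second to Vybíral (2020).

**Theorem 15** *Let $p$ be a finite nonnegative measure on a measurable space $J$, and let $f_1,\dots,f_g$ be integrable. Some nonnegative measure consisting of at most $g$ atoms in $J$ gives each $f_i$ the same integral as $p$.*

**Theorem 16** *If $A$ is a real positive semi-definite $k\times k$ matrix with unit diagonal, then the matrix with entries $A_{ij}^2-1/k$ is positive semi-definite.*

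The rest of the appendix proves Lemma 9. For $i\in\mathbb N_m$, put
$$B(i,r):=\{j\in\mathbb N_m:\|x_i-x_j\|\le r\},\qquad V_i(r):=|B(i,r)|.$$

**Definition 17** *Let $a\ge1$ be an integer and $k\ge1$ a real number. A scale $s\in\mathbb Z$ is $(a,k)$-crowded if there is $i\in\mathbb N_m$ such that*
$$|B(i,2^{s+a})\setminus B(z,2^{s-a})|>k\quad\text{for every }z\in\mathbb N_m.$$
*It is $k$-quiet if it is not $(a,2^{a-4}k)$-crowded for any $a\ge4$.*

At a quiet scale, all but a few points of any large ball lie in one small ball. Most scales are quiet.

**Lemma 18** *At most $120am/k$ scales are $(a,k)$-crowded. Consequently, at most $Cm/k$ scales are not $k$-quiet.*

PROOF. We first show that, for a finite set $T$, the quantity $\lceil\log_2\|x-x'\|\rceil$ takes at most $5|T|$ values on pairs of distinct points. Put $T_\sigma=T$ for all sufficiently negative $\sigma$. Then let $T_\sigma$ be a maximal subset of $T_{\sigma-1}$ whose mutual distances exceed $2^\sigma$. Every point of $T$ is within $2^{\sigma+1}$ of $T_\sigma$.

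If a distance in $T$ lies in $(2^{\sigma-1},2^\sigma]$, then $T_{\sigma-4}$ contains two distinct points at distance at most $2^{\sigma+1}$. Hence $|T_{\sigma-4}|-|T_{\sigma+1}|\ge1$. These differences sum to at most $5|T|$, as claimed.

Now let $T$ be the union of two independent samples, each containing every input independently with probability $1/k$. Suppose that $s$ is $(a,k)$-crowded, with witness $i$. With probability at least $1/2$, the first sample contains a point $z$ of $B(i,2^{s+a})$. Given such a point, the second sample meets $B(i,2^{s+a})\setminus B(z,2^{s-a})$ with probability at least $1/2$. In that event $T$ has a distance in $(2^{s-a},2^{s+a+1}]$.

For any $T$, such a distance exists for at most $5(2a+1)|T|$ scales $s$. Since $\mathbb E|T|\le2m/k$, there are at most $40(2a+1)m/k$ crowded scales. The second assertion follows on replacing $k$ by $2^{a-4}k$ and summing over $a\ge4$. □

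We next describe the inputs at a $k$-quiet scale $s$. Write $r=2^s$ and $u_{ij}=\|x_i-x_j\|/r$. Call $j$ *heavy* if $V_j(r)>k$, and *light* otherwise.

Suppose that $i$ and $j$ are heavy and $u_{ij}\le15$. Both $B(i,r)$ and $B(j,r)$ lie in $B(i,16r)$ and have more than $k$ elements. By quietness with $a=4$, they meet a common ball of radius $r/16$, so $u_{ij}\le3$. The heavy points therefore fall into *clusters* of diameter at most $3r$, and different clusters are more than $15r$ apart.

For a cluster $A$, let $U_A=\bigcup_{j\in A}B(j,r)$. For $j\in A$, let $\sigma_j$ be the least radius for which $B(j,\sigma_j)$ contains more than half of $U_A$. Choose as the *center* of $A$ an index in $A$ which minimizes $\sigma_j$. Let $Z$ be the set of centers, and $z(j)$ the center of the cluster of a heavy point $j$. Two sets which each contain more than half of $U_A$ intersect, so
$$\|x_j-x_{z(j)}\|\le2\sigma_j.\tag{10}$$

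For every $i$ and every integer $a\ge4$,
$$B(i,2^ar)\text{ contains at most }2^a\text{ centers and at most }2^ak\text{ light points.}\tag{11}$$
To count the centers, note that their balls of radius $r$ are disjoint, have more than $k$ elements each, and lie in $B(i,2^{a+1}r)$. At most one of them meets the small ball supplied by quietness for $a+1$. There are thus at most $1+2^{a-3}$ centers. To count the light points, use the small ball supplied for $a$. At most $2^{a-4}k$ points of $B(i,2^ar)$ lie outside it, and if it contains a light point then it has at most $k$ elements.

Summing (11) over dyadic shells gives, for every $i$ and every $R\ge0$,
$$\sum_{z\in Z,\ u_{iz}\ge R}e^{-u_{iz}}\le\frac C{1+R},\qquad\sum_{j\text{ light},\ u_{ij}\ge R}u_{ij}e^{-u_{ij}}\le\frac{Ck}{1+R}.\tag{12}$$

Define
$$w_j(s):=\begin{cases}u_{j,z(j)},&j\text{ heavy},\\ \sum_{z\in Z}e^{-u_{jz}},&j\text{ light},\end{cases}\qquad\alpha_j(s):=\begin{cases}0,&j\text{ heavy},\\ \sum_{i\text{ light}}u_{ij}e^{-u_{ij}},&j\text{ light},\end{cases}$$
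and
$$\zeta(s):=\max_{z\in Z}\sum_{z'\in Z\setminus\{z\}}e^{-u_{zz'}},$$
with $\zeta(s)=0$ when there are fewer than two centers.

**Lemma 19** *For every $k\ge1$ and $j\in\mathbb N_m$, the sums over all $k$-quiet scales satisfy*
$$\sum_sw_j(s)\le C,\qquad\sum_s\alpha_j(s)\le Ck,\qquad\sum_s\zeta(s)\le Cm/k.$$

PROOF. For a fixed pair $i,j$, the sum of $u_{ij}e^{-u_{ij}}$ over all scales is at most $C$. This proves the lemma when $k\ge m$, since then every point is light. Assume that $k<m$, and let $s^*$ be the largest integer with $V_j(2^{s^*})\le k$.

*Scales at which $j$ is light.* These have the form $s=s^*-b$ with $b\ge0$. Every center $z$ has $u_{jz}>2^b-1$, since otherwise $B(z,r)\subseteq B(j,2^{s^*})$. By (12), $w_j(s)\le C2^{-b}$. Likewise, the points outside $B(j,2^{s^*})$ contribute at most $Ck2^{-b}$ to $\alpha_j(s)$. Each of the at most $k$ points inside that ball contributes at most $C$ over all scales. Summing over $b$ proves the second bound and the light part of the first.

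*Scales at which $j$ is heavy.* Here $w_j(s)\le3$. Fix an integer $b\ge0$, and consider the scales with $2^{1-b}<w_j(s)\le2^{2-b}$. We claim that each satisfies
$$V_j(2^s)>k,\qquad V_j(2^{s+2})\ge2V_j(2^{s-b}),\qquad V_j(2^{s-b-1})\le2^bk.\tag{13}$$
The first inequality is heaviness. Let $A$ be the cluster of $j$, so that $B(j,2^{s-b})\subseteq U_A\subseteq B(j,2^{s+2})$. By (10), $\sigma_j>2^{s-b}$. Hence $B(j,2^{s-b})$ contains at most half of $U_A$, which gives the second inequality.

The sets $B(j,2^{s-b-1})$ and $U_A\setminus B(j,2^{s-b})$ are more than $2^{s-b-1}$ apart, and the first has no more elements than the second. The small ball supplied by quietness for $a=b+4$ misses one of them. This gives the third inequality.

Suppose that $s_1<\dots<s_t$ satisfy (13) and have gaps at least $b+3$. The first two inequalities imply inductively that $V_j(2^{s_l+2})>2^{l-1}k$. If $t\ge2$, the third then gives
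$$2^bk\ge V_j(2^{s_t-b-1})\ge V_j(2^{s_{t-1}+2})>2^{t-2}k.$$
Thus $t\le b+1$, and there are at most $(b+1)(b+3)$ scales for this value of $b$. The heavy scales therefore contribute at most $\sum_{b\ge0}2^{2-b}(b+1)(b+3)\le C$ to $\sum_s w_j(s)$.

*Interactions between centers.* If there are at least two centers, let $a\ge4$ be the least integer such that two of them are within $2^ar$. By (12), $\zeta(s)\le C2^{-a}$. The scale is $(a+1,k)$-crowded, because a ball of radius $2^{-a-1}r$ cannot meet the balls of radius $r$ around both centers. Lemma 18 gives
$$\sum_s\zeta(s)\le C\sum_{a\ge4}2^{-a}(a+1)\frac mk\le\frac{Cm}k.\qquad\square$$

PROOF OF LEMMA 9. First fix $k$ and a $k$-quiet scale $s$. Rescale the inputs so that $r=1$ and $\Omega_s=[1/4,1]$. Put $\beta=\|\nu\|(6/7)^g$ and
$$E(x,x'):=\int e^{-\omega\|x-x'\|^2}d\nu(\omega).$$
With $u=\|x-x'\|$, Lemma 8 gives $|E|\le C\beta ue^{-u}$. It also shows that $E$, its gradients and its mixed second derivative are bounded in norm by $C\beta e^{-u}$, the last in operator norm.

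Regard kernels as bilinear forms on finite signed measures, and write $[x]$ for the unit mass at $x$. Let $S_z$ be the sum of the $c_j$ over the cluster with center $z$. Decompose $\pi:=\sum_jc_j[x_j]$ as $\pi_0+\pi_1+\pi_2$, where
$$\pi_0=\sum_{z\in Z}S_z[x_z],\qquad\pi_1=\sum_{j\text{ heavy}}c_j\big([x_j]-[x_{z(j)}]\big),\qquad\pi_2=\sum_{j\text{ light}}c_j[x_j].$$
Put $W=\sum_jw_j|c_j|$, omitting the argument $s$. We have
$$\begin{aligned}
|E(\pi_0,\pi_0)|&\le C\beta\zeta\|S\|^2,&\qquad|E(\pi_2,\pi_2)|&\le C\beta\sum_j\alpha_jc_j^2,\\
|E(\pi_0,\pi_1+\pi_2)|&\le C\beta\|S\|W,&|E(\pi_1,\pi_1)|+|E(\pi_1,\pi_2)|&\le C\beta W^2.
\end{aligned}\tag{14}$$
The first row follows by bounding each product of two coefficients by the mean of their squares, since $E$ vanishes on the diagonal.

For the second row, the gradient bound and $w_j\le3$ give, for heavy $j$ and any $i$,
$$|E(x_i,x_j)-E(x_i,x_{z(j)})|\le C\beta w_je^{-u_{i,z(j)}}.$$
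Summing over $i\in Z$ with (12) bounds $E(\pi_0,\pi_1)$. For light $i$ the exponential is at most $w_i$, which bounds $E(\pi_1,\pi_2)$. The bound on $E(\pi_0,\pi_2)$ follows from the definition of $w_i$ for light $i$. The bound on $E(\pi_1,\pi_1)$ follows from the mixed second derivative.

We now control $S$ by positive definiteness. Let $N=N(\omega)$ with $\omega\in[1/4,1]$. The centers are more than $15$ apart, so by (11) the matrix of $N$ on $Z$ has off-diagonal row sums at most $1/2$. Hence
$$\tfrac12\|S\|^2\le N(\pi_0,\pi_0)\le\tfrac32\|S\|^2.$$
The argument for (14) also gives $|N(\pi_0,\pi_1+\pi_2)|\le C\|S\|W$. By the Cauchy–Schwarz inequality for $N$,
$$\tfrac12\|S\|^2\le N(\pi_0,\pi)-N(\pi_0,\pi_1+\pi_2)\le C\|S\|\big(\sqrt{\phi_c(\omega)}+W\big).$$
Minimizing over $\omega$ yields $\|S\|\le C(\sqrt{\phi_{c,s}}+W)$. Since $\zeta\le C$ by (12), the estimates (14) give
$$\Big|\int\phi_c\,d\nu\Big|=|E(\pi,\pi)|\le C\beta\Big(\zeta\phi_{c,s}+W\sqrt{\phi_{c,s}}+W^2+\sum_j\alpha_jc_j^2\Big).$$

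Set
$$\theta_s:=\zeta+\frac1k\sum_jw_j,\qquad\Gamma_s(c):=\sum_j\Big(w_j+\frac{\alpha_j}k\Big)c_j^2.$$
By Cauchy–Schwarz, $W^2\le\theta_sk\Gamma_s(c)$, and so $W\sqrt{\phi_{c,s}}\le\theta_s\phi_{c,s}+k\Gamma_s(c)$. Therefore
$$\Big|\int\phi_c\,d\nu\Big|\le C\beta\big(\theta_s\phi_{c,s}+(1+\theta_s)k\Gamma_s(c)\big).\tag{15}$$
For each fixed $k$, Lemma 19 bounds the sums over the $k$-quiet scales:
$$\sum_s\theta_s\le Cm/k,\qquad\sum_s\Gamma_s(c)\le C\|c\|^2.\tag{16}$$

Finally, for each $s\in\mathbb Z$ let $\ell_s$ be the least integer $\ell\ge0$ for which $s$ is $2^\ell\lambda$-quiet. It exists because every scale is $k$-quiet for $k\ge m$. Use $k=2^{\ell_s}\lambda$ at scale $s$, and define
$$t_s:=\ell_s+\theta_s,\qquad\gamma_s:=2^{-\ell_s}\Gamma_s.$$
Lemma 18 gives $\sum_s\ell_s=\sum_{\ell\ge0}|\{s:\ell_s>\ell\}|\le Cm/\lambda$. Summing (16) over the values of $\ell_s$ gives $\sum_s\theta_s\le Cm/\lambda$ and $\sum_s\gamma_s(c)\le C\|c\|^2$. Moreover, $\theta_s\le t_s$ and
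$$(1+\theta_s)k\Gamma_s=(1+\theta_s)4^{\ell_s}\lambda\gamma_s\le4^{t_s}\lambda\gamma_s.$$
Substituting in (15) completes the proof. □

## References

A. Argyriou, C. A. Micchelli and M. Pontil. Learning convex combinations of continuously parameterized basic kernels. *Proc. COLT*, 338–352, 2005.

A. Basu, P. K. Kothari, Y. P. Liu and R. Meka. Sparsifying sums of positive semidefinite matrices. arXiv:2508.08169, 2025.

J. Batson, D. A. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 41: 1704–1721, 2012.

G. Beylkin and L. Monzón. Approximation by exponential sums revisited. *Appl. Comput. Harmon. Anal.*, 28: 131–149, 2010.

C. Boyer, A. Chambolle, Y. De Castro, V. Duval, F. de Gournay and P. Weiss. On representer theorems and convex regularization. *SIAM J. Optim.*, 29: 1260–1281, 2019.

M. K. de Carli Silva, N. J. A. Harvey and C. M. Sato. Sparse sums of positive semidefinite matrices. *ACM Trans. Algorithms*, 12(1), 2016.

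K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*, 4: 387–421, 1989.

G. Elfving. Optimum allocation in linear regression theory. *Ann. Math. Statist.*, 23: 255–262, 1952.

L. Greengard and V. Rokhlin. A fast algorithm for particle simulations. *J. Comput. Phys.*, 73: 325–348, 1987.

S. Har-Peled and M. Mendel. Fast construction of nets in low-dimensional metrics and their applications. *SIAM J. Comput.*, 35: 1148–1184, 2006.

D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A*, 69: 217–232, 1995.

R. Jin, T. Yang and M. Mahdavi. Sparse multiple kernel learning with geometric convergence rate. arXiv:1302.0315, 2013.

Y. M. Koyama. Exponential sum approximations of finite completely monotonic functions. arXiv:2301.08931, 2023.

C. A. Micchelli and M. Pontil. Learning the kernel function via regularization. *J. Machine Learning Research*, 6: 1099–1125, 2005.

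G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique, 1981.

H. Richter. Parameterfreie Abschätzung und Realisierung von Erwartungswerten. *Blätter Deutsch. Ges. Versicherungsmath.*, 3: 147–162, 1957.

I. J. Schoenberg. Metric spaces and completely monotone functions. *Ann. of Math.*, 39: 811–841, 1938a.

I. J. Schoenberg. Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.*, 44: 522–536, 1938b.

S. Shalev-Shwartz, N. Srebro and T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM J. Optim.*, 20: 2807–2832, 2010.

N. Srebro and S. Ben-David. Learning bounds for support vector machines with learned kernels. *Proc. COLT*, 169–183, 2006.

J. Vybíral. A variant of Schur's product theorem and its applications. *Adv. Math.*, 368: 107140, 2020.
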